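# THE PRICE OF MIS-ALIGNMENT IN BANDITS WITH COUPLED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a bandit with coupled uncertainty, every pull returns a cheap score from a judge, and a fraction $\alpha$ of each arm's pulls also return the ground truth. The known regret bounds for this model do not depend on whether the judge is aligned with the ground truth. We ask whether mis-alignment is really free, and answer the question for binary ground truth. Define the mis-alignment of an arm as the difference between the judge's calibration curves on that arm and on the best arm. If it has smoothness $s$ with constant $M$, an arm with gap $\Delta$ costs on the order of $\frac{1-\alpha}{\alpha}(M^2\log T/\Delta^2)^{1/(2s+1)}$ pulls beyond the Lai–Robbins term. One algorithm attains this for all $s$ and $M$, and pays only $O(\log\log T)$ when the judge is aligned. Conversely, every policy with a uniform polylogarithmic regret guarantee pays this price on almost every instance from a random family, at all large horizons. The two bounds agree up to factors independent of $\alpha,\Delta,M$ and $T$.

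## 1 INTRODUCTION

Language models are often compared by letting an automatic judge score every answer and asking people to check a few. The paper *Learning with Coupled Uncertainty* (Anonymous; henceforth LCU) models this as a bandit in which each arm has its own quota of ground truth. Its algorithm, CUUCB, uses the judge's score as a control variate.

A central concern of LCU is *mis-alignment*: the judge may favor the wrong arm. Yet mis-alignment appears nowhere in its regret bounds. It is also absent from the Lai–Robbins constant of the model, which depends only on an arm's own law and on the best mean. So does a mis-aligned judge cost the learner anything?

It does, and we determine the order of the cost. Let $p_i(c)$ be the probability that arm $i$ succeeds given the score $c$, let $*$ be the best arm, and put $\delta_i=p_i-p_*$. If $\delta_i$ has smoothness $s$ with constant $M>0$, the optimal expected number of pulls of arm $i$ is

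$$\frac{\log T}{I_i}+\Theta\left(\frac{1-\alpha_i}{\alpha_i}\Big(\frac{M^2\log T}{\Delta_i^2}\Big)^{\frac1{2s+1}}\right).\tag{1}$$

Here $\alpha_i$ is the quota, $\Delta_i$ is the gap, and $I_i$ is the information constant defined in (3). The upper bound holds for every such $\delta_i$. The lower bound holds for almost every one under a prior that does not depend on the policy.

The cost therefore comes from the roughness of the mis-alignment. A constant bias, even one that reverses the ranking of the arms, costs $O((\log\log T)^2)$ pulls. A bias that is arbitrarily small and changes no ranking can cost any power of $\log T$ below the first. The roughness of the calibration curve itself is harmless, because the learner can borrow that curve from the best arm.

Our results concern binary ground truth and are asymptotic in $T$. We do not determine the numerical constant in (1), and we make no claim of computational efficiency.

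## 2 RELATED WORK

The model and the rule for spending the quota come from LCU, whose instance-dependent bound is of order $\log T$ with an unoptimized constant. Verma & Hanawal (2021) use control variates with known means. Ji et al. (2025) treat Gaussian rewards with offline surrogates and obtain the optimal leading constant, with an upper bound $O((\log T)^{5/6})$ on the remainder. Ao et al. (2026) and Ma et al. (2026) study best-arm identification with proxies, and Lee & Kosorok (2026) study contextual bandits with a label budget. To our knowledge, no matching second-order bounds are known in these models.

For ordinary bounded rewards, the leading term of Lai & Robbins (1985) and Burnetas & Katehakis (1996) is correct up to $O(\log\log T)$, although that model is nonparametric (Honda & Takemura, 2015; Garivier et al., 2019; 2022). By (1), this fails once labels are rationed and scores are observed. Ramdas (2026a) and Degenne & Serré (2026) give general first-order theories of regret and of sequential testing, respectively. Our leading term has the classical form, and our contribution is the second term.

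Our confidence bounds use betting (Waudby-Smith & Ramdas, 2024), which Csillag et al. (2025) combined with prediction-powered inference. Lemma 5.1 adapts the duality of Honda & Takemura (2010). Ramdas (2026b) expresses lost growth as excess prediction loss in two-sample testing, and we use a similar identity. Fitting an offset from a source regression is a standard transfer method (Du et al., 2017). Our estimator combines the complexity penalty of Barron (1991) with nets in the style of Kolmogorov & Tikhomirov (1959).

The exponent in (1) is familiar from nonparametric redundancy (Yang & Barron, 1999) and from second-order semiparametric efficiency (Dalalyan et al., 2006). Almost-everywhere converses go back to Rissanen (1984), and Robins et al. (2009) compare two mixtures cell by cell. These results do not give our lower bound, because a bandit policy need not predict or estimate anything. It only has to reject a composite hypothesis, at an adaptively chosen sample size.

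## 3 THE MIS-ALIGNMENT OF A JUDGE

A pull of arm $i\in[K]$ generates an independent pair $(C,G)\in[0,1]\times\{0,1\}$ with law $P_i$. Here $C$ is the coarse score and $G$ is the ground truth. Write $\nu_i$ for the law of $C$, $p_i(c)=\mathbb P(G=1\mid C=c)$ for the *calibration curve*, and $\mu_i=\int p_i\,d\nu_i$. Let $*$ be a best arm and $\Delta_i=\mu_*-\mu_i$.

The *mis-alignment* of arm $i$ is $\delta_i=p_i-p_*$. If every $\delta_i$ vanishes, the recalibrated score $p_*(C)$ has the correct mean on every arm, and we call the judge *aligned*.

For $s>0$ and $M\ge0$, put $r=\lfloor s\rfloor+1$. Let $\mathcal H(s,M)$ be the set of continuous $\delta:[0,1]\to[-1,1]$ whose $r$-th differences with step $h$ satisfy $|\nabla_h^r\delta|\le Mh^s$ wherever they are defined. This is the Hölder–Zygmund class. For $s<1$ the condition reads $|\delta(c)-\delta(c')|\le M|c-c'|^s$.

**Example 3.1 (Two judges).** *Let $\nu_*$ be uniform and $p_*(c)=\frac14+\frac c2$.*

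*(a) Let $\nu_2$ have density $\frac12+c$, and let $p_2=p_*-\frac18$. The judge prefers the worse arm. The second-order cost is $O((\log\log T)^2)$.*

*(b) Let $\nu_2$ have density $\frac32-c$, and let $p_2=p_*+\xi$, with $\xi$ the small random function of Theorem 6.1(b). The judge ranks the arms correctly. The second-order cost is of order $(\log T)^{1/(2s+1)}$.*

## 4 MULTI-ARMED BANDITS WITH A MIS-ALIGNED JUDGE

In each round the learner, who does not know the horizon, chooses an arm and a measurement type before seeing the outcome. A *ground* pull reveals $(C,G)$, and a *coarse* pull reveals only $C$. Let $N_t(i)$ count the pulls of arm $i$ in the first $t$ rounds, and let $N_t^{\mathrm G}(i)$ count its ground pulls. The expected regret is $\sum_i\Delta_i\mathbb E N_T(i)$.

Given quotas $\alpha_i\in(0,1)$, a policy must keep $N_t^{\mathrm G}(i)\le\alpha_iN_t(i)+1$. The *threshold rule* requests ground truth exactly when $N^{\mathrm G}_{t-1}(i)\le\alpha_iN_{t-1}(i)$. By Lemma 4.1 of LCU it guarantees

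$$\alpha_i(N_t(i)-1)\le N_t^{\mathrm G}(i)\le\alpha_i(N_t(i)-1)+1.\tag{2}$$

Our algorithm uses this rule. Our lower bounds allow any rule that respects the quota.

A second-order lower bound needs a quantitative form of consistency, as in Garivier et al. (2019). Call a policy *efficient* if there is a constant $A$ such that
$$\mathbb EN_T(i)\le A(\log T/\Delta_i)^A$$
for all instances, all suboptimal arms $i$ and all $T\ge3$. For example, UCB run on the ground samples is efficient.

**Assumption 4.1.** *For some $\eta\in(0,\frac12)$, every $p_i$ takes values in $[\eta,1-\eta]$, and every $\nu_i$ has a density with values in $[\eta,1/\eta]$.*

**Assumption 4.2.** *The best arm is unique, and $p_*$ is Hölder continuous of some order $\beta\in(0,1]$.*

The learner knows neither $\eta$ nor $\beta$, and $\beta$ may be far smaller than $s$.

For a quota $\alpha$, and writing $P_C$ for the law of $C$ under $P$, define

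$$D(P,Q)=\alpha\,\mathrm{KL}(P,Q)+(1-\alpha)\,\mathrm{KL}(P_C,Q_C),\qquad I(P,\mu)=\inf_{\mathbb E_QG\ge\mu}D(P,Q).\tag{3}$$

Set $I_i=I(P_i,\mu_*)$ with $\alpha=\alpha_i$. The *mean* of a law is the mean of $G$ under it.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\eta$. The symbols $O$ and $o$ may hide dependence on the instance, the quotas and the policy.

## 5 BORROWED CALIBRATION UPPER CONFIDENCE BOUNDS

We first find the best way to gather evidence against an arm whose calibration curve is known. We then replace the curve by an estimate built on the curve of another arm. Throughout, we fix an arm and write $\alpha$ for its quota.

### 5.1 Optimal Bets for a Known Calibration Curve

For $\theta\ge0$ and $p\in(0,1)$, define

$$\Phi_\theta(p)=\max_{\substack{u,v>0\\ \alpha v+(1-\alpha)u=1}}\big\{(1-\alpha)\log u+\alpha p\log v+\alpha(1-p)\log(v+\theta)\big\},\tag{4}$$

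and let $u(\theta,p),v(\theta,p)$ be the maximizers.

Given a curve $q$, the *bet* $(\theta,q)$ pays $u$ on a coarse pull and $v+\theta(1-G)$ on a ground pull, where $u$ and $v$ are evaluated at $(\theta,q(C))$. Under any law with mean $\mu$, and for any $q$,

$$\alpha\,\mathbb E[v+\theta(1-G)]+(1-\alpha)\,\mathbb E[u]=Z(\theta,\mu):=1+\alpha\theta(1-\mu).\tag{5}$$

A wrong curve therefore never invalidates the bet. It only slows its growth.

**Lemma 5.1 (Optimal bets).** *Let $P$ have score law $\nu$, a curve $p$ with values in $[\eta,1-\eta]$, and mean $\mu-\Delta$, where $\Delta>0$ and $\mu\le1-\eta$. Evaluate $u,v$ at $(\theta,p(C))$. Let $Q_\theta$ be the law with $dQ_\theta/dP\propto1/(v+\theta(1-G))$, and put*
$$F(\theta)=\int\Phi_\theta(p)\,d\nu-\log Z(\theta,\mu).$$

*(i) There is a unique $\theta>0$ for which $Q_\theta$ has mean $\mu$. It maximizes $F$, and*
$$I(P,\mu)=D(P,Q_\theta)=F(\theta),\qquad \frac{dP}{dQ_\theta}=\frac{v+\theta(1-G)}{Z(\theta,\mu)},\qquad\frac{dP_C}{d(Q_\theta)_C}=\frac u{Z(\theta,\mu)}.$$

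*(ii) This value satisfies $\theta\le\eta^{-2}$ and $\theta\asymp\Delta$. Moreover, $I(P,\mu)\asymp\alpha\Delta^2$.*

*(iii) For every $\theta\le2\eta^{-2}$, we have $\Phi_\theta''\asymp\alpha(1-\alpha)\theta^2$ on $[\eta,1-\eta]$.*

The proof is in Appendix B.1. The objective in (4) is affine in $p$. So if ground and coarse pulls have weights $\alpha$ and $1-\alpha$, the expected log payoff of the bet $(\theta,q)$ is

$$\int\big[\Phi_\theta(q)+\Phi'_\theta(q)(p-q)\big]\,d\nu.\tag{6}$$

By (iii), using $q$ in place of $p$ loses about $\alpha(1-\alpha)\Delta^2\|q-p\|^2$ per pull, where $\|\cdot\|$ is the $L^2(\nu)$ norm.

### 5.2 Empirical Estimation of the Calibration Curve

We build a dictionary of offsets. Take integers $m\ge r\ge1$ and $z\ge1$. Take integers $y_0,\dots,y_m\in[-z,z]$ whose $r$-th differences are at most $2^r$ in absolute value. On the cell $[l/m,(l+1)/m)$, let $f$ be the polynomial of degree less than $r$ through the $r$ points $(l'/m,y_{l'}/z)$ with consecutive indices starting at $l'=\min(l,m-r)$. The last cell is closed. Give this entry the length

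$$\mathrm{len}(f)=r\log(2z+1)+m\log(2^{r+1}+1)+2\log(3rmz).$$

A sequence is determined by its first $r$ terms and its $r$-th differences, so $\sum_fe^{-\mathrm{len}(f)}\le1$.

Given a *reference curve* $g$ and a clipping interval in $[0,1]$, put $p_f=\mathrm{clip}(g+f)$. From $\ell$ ground samples, let $\hat p=p_{\hat f}$, where $\hat f$ minimizes $\sum(G-p_f(C))^2+\mathrm{len}(f)$. Define

$$\mathrm{comp}(\delta,\ell)=\inf_f\{\ell\|f-\delta\|_\infty^2+\mathrm{len}(f)\}.$$

**Lemma 5.2 (Estimation error).** *If $g$ is fixed and the clipping interval contains the range of $p_i$, then*
$$\ell\,\mathbb E\|\hat p-p_i\|^2\le6\ell\|g-p_*\|^2+6\,\mathrm{comp}(\delta_i,\ell).$$
*For $\delta\in\mathcal H(s,M)$, we have $\mathrm{comp}(\delta,\ell)\le C_s(M^2\ell)^{1/(2s+1)}+O(\log2\ell)$. Also $\mathrm{comp}(0,\ell)=O(1)$, and $\mathrm{comp}(\delta,\ell)=o(\ell)$ for every continuous $\delta:[0,1]\to[-1,1]$.*

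A *configuration* for arm $i$ is a tuple of positive integers $w=(w_1,w_2,w_3,j,k)$, where $j\ne i$ is an arm. It specifies:

- the parameter $\theta=w_1/w_2$;
- the clipping interval $[2^{-w_3},1-2^{-w_3}]$;
- the reference $g$, which averages the first $k^2$ labels of arm $j$ within each of $k$ equal score bins, and is $0$ on empty bins.

The configuration is *available* once arm $j$ has $k^2$ labels.

Split the pulls of arm $i$ into the blocks $\{1\}$ and $(2^e,2^{e+1}]$ for $e=0,1,\dots$. On the first block use the bet $(\theta,\frac12)$. On $(2^e,2^{e+1}]$ use the bet $(\theta,\hat p_e)$, where $\hat p_e$ is fitted to the ground samples among the first $2^e$ pulls. Let $S_n(w)$ be the total log payoff of the first $n$ pulls. It is computed retrospectively once $w$ is available. Put

$$\lambda_t(w,n)=\log\big(t\log^2(t+2)\big)+2\log(w_1w_2w_3jk)+\frac{3\log(4n)}{\alpha(1-\alpha)},$$

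$$B_t(w,n)=1-\frac{\exp\big((S_n(w)-\lambda_t(w,n))/n\big)-1}{\alpha\theta}.$$

By construction,

$$B_t(w,n)<\mu\iff S_n(w)-n\log Z(\theta,\mu)>\lambda_t(w,n).\tag{7}$$

**Lemma 5.3 (Validity).** *On every instance, the probability that $B_t(w,n)<\mu_i$ for some $w$ and $n$ is at most $1/(t\log^2(t+2))$.*

Lemmas 5.2 and 5.3 are proved in Appendices B.2 and B.3.

> **Algorithm 1: Borrowed Calibration UCB (BCUCB)**
>
> Input: the quotas $\alpha_1,\dots,\alpha_K$. In round $t=1,2,\dots$:
>
> 1. For each arm, let $H_t(i)$ be its average label plus $\sqrt{2\log t/N^{\mathrm G}_{t-1}(i)}$. Set $H_t(i)=\infty$ if the arm is unpulled.
> 2. Let $U_t(i)$ be the infimum of $H_t(i)$ and all the bounds $B_t(w,n)$ of arm $i$ with $w$ available and $1\le n\le N_{t-1}(i)$.
> 3. Pull an arm maximizing $U_t(i)$, and choose the measurement type by the threshold rule.

### 5.3 Regret Analysis of BCUCB

**Theorem 5.4 (Upper bound).** *BCUCB is efficient. Under Assumptions 4.1 and 4.2, every suboptimal arm with $\delta_i\in\mathcal H(s,M)$ satisfies*

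$$\mathbb EN_T(i)\le\frac{\log T}{I_i}+C_{s,\eta}\,\frac{1-\alpha_i}{\alpha_i}\Big(\frac{M^2\log T}{\Delta_i^2}\Big)^{\frac1{2s+1}}+O\big((\log\log T)^2\big).$$

*The excess over $\log T/I_i$ is at most $O(\log\log T)$ if $\delta_i=0$, and at most $o(\log T)$ if $\delta_i$ is merely continuous.*

The proof is in Appendix B.4. The second term has a simple interpretation. The arm receives about $\log T/\Delta_i^2$ labels, which can resolve about $(M^2\log T/\Delta_i^2)^{1/(2s+1)}$ parameters of $\delta_i$. Each parameter costs about $1-\alpha_i$ extra labels, and each label costs $1/\alpha_i$ pulls.

## 6 MATCHING LOWER BOUNDS

**Theorem 6.1 (Lower bound).** *Fix an instance satisfying Assumption 4.1, a suboptimal arm $i$, and $\varepsilon>0$.*

*(a) Every efficient policy has $\mathbb EN_T(i)\ge\log T/I_i-O(\log\log T)$.*

*(b) For all $s,M>0$ there is a random $\xi\in\mathcal H(s,M)$ with $\|\xi\|_\infty\le\varepsilon$ and the following property. For every efficient policy and almost every $\xi$, the instance with $p_i$ replaced by $p_i+\xi$ satisfies*

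$$\mathbb EN_T(i)\ge\frac{\log T}{I_i}+c_{s,\eta}\,\frac{1-\alpha_i}{\alpha_i}\Big(\frac{M^2\log T}{\Delta_i^2}\Big)^{\frac1{2s+1}}\quad\text{for all large }T,$$

*where $c_{s,\eta}>0$.*

*(c) For every $\omega(T)=o(\log T)$ there is a random continuous $\xi$ with $\|\xi\|_\infty\le\varepsilon$ and the following property. For every efficient policy and almost every $\xi$, the perturbed instance satisfies $\mathbb EN_T(i)\ge\log T/I_i+\omega(T)$ for infinitely many $T$.*

*In (b) and (c), $I_i$ and $\Delta_i$ are those of the perturbed instance.*

If the starting instance is aligned, then $\delta_i=\xi$, and Theorems 5.4 and 6.1(b) together give (1). Part (c) shows that the $o(\log T)$ in Theorem 5.4 cannot be replaced by any fixed rate.

"Almost every" cannot be strengthened to "every". Adding one chosen function to the dictionary reduces the cost of that particular mis-alignment to $O(\log\log T)$.

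The proof is in Appendix C. The usual argument compares the true law of an arm with its closest alternative. We compare a mixture of nearby laws with the mixture of their closest alternatives. The two mixtures are harder to tell apart than a typical individual pair, and the policy must make up the missing evidence with extra pulls.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs are in Appendices A–C.

## REFERENCES

Anonymous. Learning with coupled uncertainty. Manuscript under double-blind review.

R. Ao, H. Chen, S. Gao, H. Li, and D. Simchi-Levi. Designing service systems from textual evidence. arXiv:2601.21471, 2026.

A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.

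D. Csillag, C. Struchiner, and G. Goedert. Prediction-powered e-values. *ICML*, 2025.

A. Dalalyan, G. Golubev, and A. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, 2006.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

S. Du, J. Koushik, A. Singh, and B. Póczos. Hypothesis transfer learning via transformation functions. *NeurIPS*, 2017.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

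J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.

W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

K. Lee and M. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026a.

A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026b.

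J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

A. Verma and M. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

H. Whitney. On functions with bounded $n$th differences. *J. Math. Pures Appl.*, 1957.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A SUPPORTING TECHNICAL RESULTS

**Lemma A.1 (Whitney, 1957).** *A continuous function $\delta$ on a compact interval is within $C_r\sup|\nabla_h^r\delta|$, in the uniform norm, of a polynomial of degree less than $r$. The supremum is over all $r$-th differences inside the interval, and $C_r$ depends only on $r$.*

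**Lemma A.2.** *Let $e_1,e_0>0$, $n\ge1$, $0\le\ell\le n$ and $|\ell-\alpha n|\le1$. Then*
$$e_1^\ell e_0^{n-\ell}\le(\alpha e_1+(1-\alpha)e_0)^n\exp\Big(\frac1{\alpha(1-\alpha)}\Big).$$

*Proof.* Put $\hat\alpha=\ell/n$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The weighted AM–GM inequality gives
$$e_1^{\hat\alpha}e_0^{1-\hat\alpha}\le(\alpha e_1+(1-\alpha)e_0)\exp(\mathrm{kl}(\hat\alpha,\alpha)).$$
Raise this to the power $n$ and use $\mathrm{kl}(\hat\alpha,\alpha)\le(\hat\alpha-\alpha)^2/(\alpha(1-\alpha))$. □

## B PROOFS FOR BORROWED CALIBRATION UCB

### B.1 Proofs for the optimal bets

*Proof of Lemma 5.1.* Eliminate $u$ from (4). The objective is strictly concave in $v\in(0,1/\alpha)$ and tends to $-\infty$ at both ends. Its maximizer is smooth in $(\theta,p)$ and solves

$$\frac1u=\frac pv+\frac{1-p}{v+\theta}.\tag{8}$$

If $v>1$ then $u<1$, which contradicts (8). Hence $v\le1\le u$. Equation (8) also gives $v\ge pu$, so $p\le v\le1\le u\le1/p$. Implicit differentiation yields

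$$\partial_pv=\frac{\theta}{v(v+\theta)J},\qquad\partial_\theta v=-\frac{1-p}{(v+\theta)^2J}\in(-1,0),$$

where

$$J=\frac{\alpha}{(1-\alpha)u^2}+\frac p{v^2}+\frac{1-p}{(v+\theta)^2}\asymp\frac1{1-\alpha}.$$

For $\theta\le2\eta^{-2}$ it follows that

$$\partial_p\log v\asymp\partial_p\log(v+\theta)\asymp(1-\alpha)\theta,\qquad-\partial_p\log u\asymp\alpha\theta.\tag{9}$$

The envelope theorem gives $\Phi'_\theta=\alpha\log\frac v{v+\theta}$. Therefore $\Phi''_\theta=\alpha\theta^2/(v^2(v+\theta)^2J)$, which proves (iii).

The log-odds of the mean of $Q_\theta$ is

$$\chi(\theta)=\log\int\frac pv\,d\nu-\log\int\frac{1-p}{v+\theta}\,d\nu.\tag{10}$$

It is strictly increasing because $-1<\partial_\theta v<0$. On $[0,2\eta^{-2}]$,

$$\chi'\asymp\int(-\partial_\theta v)\,d\nu+\int(1+\partial_\theta v)\,d\nu=1.\tag{11}$$

Also $Q_0=P$ and $\chi(\theta)\ge\chi(0)+\log\theta$. So exactly one $\theta$ gives mean $\mu$, and it satisfies $\theta\le\eta^{-2}$ and $\theta\asymp\Delta$.

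Let $\tilde Q$ be the measure with density $1/(v+\theta(1-G))$ with respect to $P$. By (8), its score marginal has density $1/u$ with respect to $\nu$. Both payoffs therefore integrate to $1$ against $\tilde Q$. By (5), $\tilde Q$ has mass $1/Z(\theta,\mu)$. This gives the two density formulas, and hence $D(P,Q_\theta)=F(\theta)$.

Now let $Q$ have mean at least $\mu$, and let $\theta'\ge0$. Apply $\mathrm{KL}(P,Q)\ge\mathbb E_P\log f-\log\mathbb E_Qf$ to the ground payoff of the bet $(\theta',p)$, and the same inequality for the marginals to its coarse payoff. Concavity of the logarithm and (5) give $D(P,Q)\ge F(\theta')$. This proves (i).

The same argument with $Q=P$ gives $\int\Phi_\theta(p)\,d\nu\le\log Z(\theta,\mu-\Delta)$. Hence $I(P,\mu)\le\alpha\theta\Delta$. Pinsker's inequality gives $I(P,\mu)\ge2\alpha\Delta^2$, which completes (ii). □

### B.2 Proofs for the curve estimator

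*Proof of Lemma 5.2.* Let $E_f$ be the sum over the samples of $(G-p_f(C))^2-(G-p_i(C))^2$. With $d=p_f(C)-p_i(C)$, a summand equals $d^2-2d(G-p_i(C))$. By Hoeffding's lemma,
$$\mathbb E\big[e^{-d^2+2d(G-p_i(C))}\mid C\big]\le e^{-d^2/2}\le1-d^2/3.$$
Therefore

$$\mathbb E\sum_f\exp\big(\tfrac\ell3\|p_f-p_i\|^2-E_f-\mathrm{len}(f)\big)\le1.$$

Keep only the term $f=\hat f$ and apply Jensen's inequality. For every fixed $f$,

$$\tfrac\ell3\,\mathbb E\|\hat p-p_i\|^2\le\mathbb E[E_{\hat f}+\mathrm{len}(\hat f)]\le\ell\|p_f-p_i\|^2+\mathrm{len}(f).$$

The first claim follows because $\|p_f-p_i\|^2\le2\|g-p_*\|^2+2\|f-\delta_i\|_\infty^2$.

For $\delta\in\mathcal H(s,M)$, choose

$$r=\lfloor s\rfloor+1,\qquad m=r+\lceil M^{1/s}\rceil+\lceil(M^2\ell)^{1/(2s+1)}\rceil,\qquad z=\min(\ell,\lfloor m^s/M\rfloor),$$

with $z=\ell$ if $M=0$. Let $y_l$ be a nearest integer to $z\delta(l/m)$. Its $r$-th differences are at most $zMm^{-s}+2^{r-1}\le2^r$ in absolute value, so it defines a dictionary entry $f$.

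Each cell lies, together with its interpolation nodes, in a subinterval of $[0,1]$ of length $r/m$. On that interval, interpolation reproduces polynomials of degree less than $r$, and its operator norm depends only on $r$. Lemma A.1 then gives $\|f-\delta\|_\infty\le C_s(Mm^{-s}+1/\ell)$.

Since $\ell M^2m^{-2s}\le m$ and $\mathrm{len}(f)\le C_s(m+\log2\ell)$, the stated bound follows. The zero function is in the dictionary, so $\mathrm{comp}(0,\ell)=O(1)$. The claim for continuous $\delta$ follows by uniform approximation with polynomials. □

### B.3 Validity of the upper confidence bound

Draw each arm's sequence of outcomes in advance. Under the threshold rule, the type of an arm's $n$-th pull is deterministic. Thus $S_n(w)$ is defined for all $w$ and $n$, whatever the order of play.

*Proof of Lemma 5.3.* Fix $w$ and $n$, and condition on the outcomes of the other arms. Within a block, the bet is determined by earlier blocks. By (2), any run of $n'$ consecutive pulls contains between $\alpha n'-1$ and $\alpha n'+1$ ground pulls.

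At most $2\log(4n)$ blocks meet the first $n$ pulls. Apply Lemma A.2 and (5) to each block, conditionally on the earlier ones. This gives

$$\mathbb E\exp\big(S_n(w)-n\log Z(\theta,\mu_i)\big)\le(4n)^{2/(\alpha(1-\alpha))}.$$

By (7), Markov's inequality and $\alpha(1-\alpha)\le\frac14$,

$$\mathbb P(B_t(w,n)<\mu_i)\le\frac{(w_1w_2w_3jk)^{-2}(4n)^{-4}}{t\log^2(t+2)}.$$

The numerators sum to less than $1$ over all $w$ and $n$. □

### B.4 Proofs for the regret of BCUCB

*Proof of Theorem 5.4.* Fix a suboptimal arm $i$, and write $\alpha=\alpha_i$ and $\Delta=\Delta_i$.

**Efficiency.** Call round $t$ *bad* if either of the following holds:

- $U_t(*)<\mu_*$;
- for some $\ell\le t$, the first $\ell$ labels of arm $i$ have average at least $\mu_i+\sqrt{2\log t/\ell}$.

By Lemma 5.3 and Hoeffding's inequality, round $t$ is bad with probability at most $1/(t\log^2(t+2))+2t^{-3}$. The expected number of bad rounds is thus bounded by an absolute constant.

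If arm $i$ is pulled in any other round $t\le T$, then $H_t(i)\ge U_t(i)\ge\mu_*$. This forces $N^{\mathrm G}_{t-1}(i)<8\log T/\Delta^2$. By (2),

$$N_{t-1}(i)<n_1:=\lceil8\log T/(\alpha\Delta^2)\rceil+1.$$

So $\mathbb EN_T(i)$ exceeds $n_1$ by at most an absolute constant, and BCUCB is efficient.

**A good configuration.** Let $\theta_i$ and $F$ be given by Lemma 5.1 for $(P_i,\mu_*)$. Choose $w$ so that

- $w_2=\lceil\log T\rceil$ and $w_1=\lceil\theta_iw_2\rceil$;
- $2^{-w_3}\in(\eta/2,\eta]$;
- $j=*$ and $k=\lceil(\log T)^{1/\beta}\rceil$.

Then $\theta\asymp\Delta$ for large $T$, and $F(\theta)\ge I_i-O(1/\log T)$. Also $\lambda:=\lambda_T(w,n_1)=\log T+O(\log\log T)$.

The number $b$ of reference samples in a given bin is binomial with mean at least $\eta k$. The bin average has mean squared error at most $\mathbb E[2/(b+1)]\le2/(\eta k)$ about the $\nu_*$-average of $p_*$ on that bin. Adding the squared bias $O(k^{-2\beta})$ gives

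$$\mathbb E\|g-p_*\|^2=O(1/\log T).\tag{12}$$

**Reduction to a stopping time.** Put $R_n=S_n(w)-n\log Z(\theta,\mu_*)$. Let $\tau$ be the smaller of $n_1$ and the first $n$ with $R_n>\lambda$. By (7), once $w$ is available, arm $i$ is pulled in a non-bad round $t\le T$ only if $N_{t-1}(i)<\tau$.

Let $t_0=2\lceil k^2/\alpha_*\rceil+2$. If $N_{t_0}(*)\ge t_0/2$, then $w$ is available after round $t_0$. By the bound just proved and Markov's inequality, this fails with probability $O(\log t_0/t_0)=O(1/\log T)$. Hence

$$\mathbb EN_T(i)\le\mathbb EN_{t_0}(i)+\mathbb E\tau+n_1\cdot O(1/\log T)+O(1)=\mathbb E\tau+O(\log\log T).\tag{13}$$

**The expected stopping time.** The reference $g$ is independent of the outcomes of arm $i$, so we may condition on it. The increments of $R_n$ are bounded, so $R_\tau\le\lambda+O(1)$.

Consider the first $n'$ pulls of the block $(2^e,2^{e+1}]$. By (2), (6) and Lemma 5.1(iii) with $\eta/2$ in place of $\eta$, the conditional means of their increments sum to at least

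$$n'\big(F(\theta)-C_\eta\,\alpha(1-\alpha)\Delta^2\|\hat p_e-p_i\|^2\big)-O(1).$$

There are $O(\log\log T)$ relevant blocks, and $\tau\le n_1=O(\log T)$. Optional stopping therefore gives

$$I_i\,\mathbb E\tau\le\log T+C_\eta\,\alpha(1-\alpha)\Delta^2\sum_{2^e<n_1}2^e\,\mathbb E\|\hat p_e-p_i\|^2+O(\log\log T).$$

The estimate $\hat p_e$ uses $\ell_e$ labels, where $\alpha2^e/2\le\ell_e\le\alpha2^e+1$. Apply Lemma 5.2 and (12), and divide by $I_i\ge2\alpha\Delta^2$. After enlarging $C_\eta$,

$$\mathbb E\tau\le\frac{\log T}{I_i}+C_\eta\frac{1-\alpha}\alpha\sum_{2^e<n_1}\mathrm{comp}(\delta_i,\ell_e)+O(\log\log T).$$

Insert each of the three bounds on $\mathrm{comp}$ from Lemma 5.2 and sum over $e$, using $\alpha n_1\le10\log T/\Delta^2$. With (13), this proves all three claims. □

## C PROOFS OF THE LOWER BOUNDS

Write $\alpha=\alpha_i$ and $\nu=\nu_i$. Let $\Delta$ be the gap of arm $i$ before any perturbation, and put $\mu'=\mu_*+1/\log T$.

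If arm $i$ is given a law $Q$ with mean $\mu'$, every other arm has gap at least $1/\log T$. Efficiency and Markov's inequality then give

$$\mathbb P_Q(N_T(i)<T/2)\le2KA(\log T)^{2A}/T.\tag{14}$$

Evaluating $F$ at the levels $\mu'$ and $\mu_*$ with the same $\theta$ shows that

$$I(P,\mu')\le I(P,\mu_*)+O(1/\log T)\tag{15}$$

uniformly over the laws $P$ considered below.

### C.1 The leading term

*Proof of Theorem 6.1(a).* We follow Garivier et al. (2019). Let $Q$ be the law given by Lemma 5.1 for $(P_i,\mu')$. By the chain rule and the quota, the divergence between the two laws of the history is at most $I(P_i,\mu')\,\mathbb EN_T(i)+O(1)$.

By data processing, this divergence is at least $\mathbb P(\mathcal E)\log(1/\mathbb P_Q(\mathcal E))-\log2$, where $\mathcal E=\{N_T(i)<T/2\}$. Efficiency gives $\mathbb P(\mathcal E)\ge1-O((\log T)^A/T)$. Now apply (14) and (15). □

### C.2 The random mis-alignment

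Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Take amplitudes $a_j\ge0$ with $\sum_ja_j\le\varepsilon_0:=\min(\varepsilon,\eta/2,\Delta/2)$. With independent uniform signs $\sigma_{jk}$, define

$$\xi(c)=\sum_{j\ge0}a_j\sum_{k=0}^{2^j-1}\sigma_{jk}\,\psi(2^jc-k).$$

Every perturbed curve takes values in $[\eta/2,1-\eta/2]$, and its gap lies in $[\Delta/2,3\Delta/2]$. We use Lemma 5.1 with $\eta/2$ in place of $\eta$.

**Proposition C.1.** *Fix $b,\kappa>0$. Suppose that for each $T$ in an infinite set there is a level $j$ such that $m=2^j$ and $a=a_j$ satisfy*

$$b\le\frac{a^2\log T}{\Delta^2m}\le1,\qquad m\ge(\log T)^\kappa.$$

*Then for all large $T$ in this set, with probability at least $1-(\log T)^{-2}$ over $\xi$, the perturbed instance satisfies*
$$\mathbb EN_T(i)\ge\frac{\log T}{I_i}+c_{b,\eta}\,\frac{1-\alpha}{\alpha}\,m,$$
*where $c_{b,\eta}>0$.*

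*Proof of Theorem 6.1(b).* Take $a_j=c_sM2^{-js}$ for $j\ge j_0$ and $a_j=0$ otherwise, with $j_0$ large enough that $\sum a_j\le\varepsilon_0$. Since $s<r$,

$$|\nabla_h^r\xi|\le\sum_ja_j\min\big(2^r,\|\psi^{(r)}\|_\infty(2^jh)^r\big)\le Mh^s$$

when $c_s$ is small enough.

For large $T$, choose the first $j\ge j_0$ with $a_j^2\log T\le\Delta^22^j$. Proposition C.1 applies with $b=2^{-(2s+1)}$, and $m\ge(c_s^2M^2\log T/\Delta^2)^{1/(2s+1)}$.

Along $T_k=\lceil e^k\rceil$ the failure probabilities are summable. By Borel–Cantelli, almost surely the bound holds at all large $T_k$. Since $\mathbb EN_T(i)$ is nondecreasing in $T$ and $\log T_{k+1}-\log T_k\le2$, it holds at all large $T$ with a smaller constant. □

*Proof of Theorem 6.1(c).* For $k\ge1$, put amplitude $\varepsilon_02^{-k}$ at level
$$j_k=\lceil\log_2(\varepsilon_0^24^{-k}\log T_k/\Delta^2)\rceil,$$
and put zero at all other levels. Choose $T_k\ge e^k$ growing so fast that the $j_k$ strictly increase and $2^{j_k}\ge\max(k|\omega(T_k)|,\sqrt{\log T_k})$. Apply Proposition C.1 with $b=\kappa=\frac12$, and then Borel–Cantelli. □

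### C.3 Mixing loses evidence

We now set up the proof of Proposition C.1. Condition on the signs at all levels other than $j$. The curve becomes

$$p_\sigma=p_0+a\sum_{k<m}\sigma_k\psi_k,\qquad\psi_k(c)=\psi(mc-k),$$

with $\sigma$ uniform on $\{\pm1\}^m$. Let $P_\sigma$ be the corresponding law. Let $\theta_\sigma$, $Q_\sigma$ and $I_\sigma=I(P_\sigma,\mu')$ be given by Lemma 5.1. Define $\theta_0$ and $I_0$ in the same way from $p_0$, and put $n=\log T/I_0$.

From here on, $\lesssim$ and $\asymp$ may also depend on $b$, and all $O$, $o$ and $\Omega$ terms are uniform in all signs. We have

$$a\to0,\qquad\theta_0\asymp\Delta,\qquad I_0\asymp\alpha\Delta^2,\qquad\alpha na^2\asymp m.\tag{16}$$

**Lemma C.2.** *Uniformly in $\sigma$, we have $\theta_\sigma=\theta_0+o(a)$ and $I_\sigma=I_0+O(a)$.*

*Proof.* Let $h(\theta,p)$ be either integrand in (10), and put $\zeta=\partial_ph(\theta_0,p_0)\,d\nu/dc$. Then

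$$\int[h(\theta_0,p_\sigma)-h(\theta_0,p_0)]\,d\nu=a\sum_k\sigma_k\int\psi_k\zeta\,dc+O(a^2).$$

Because $\int\psi=0$, the sum is at most $\|\zeta-\zeta_m\|_{L^1}$ in absolute value, where $\zeta_m$ averages $\zeta$ over each of the $m$ cells.

Since $\sum a_j<\infty$, the pairs $(\theta_0,p_0)$ lie in a fixed compact subset of $\mathbb R\times L^\infty$. So $\zeta$ lies in a fixed compact subset of $L^1$. The cell-averaging operators are contractions that converge strongly to the identity, so they converge uniformly on that set.

Hence replacing $p_0$ by $p_\sigma$ changes $\chi(\theta_0)$ by $o(a)$, and (11) gives the first claim. The second holds because $F$ is Lipschitz in $\theta$ and in the curve. □

Draw the ground samples and the coarse samples of arm $i$ from two lists that are independent given $\sigma$. For $x=(\ell,\ell')$, put $|x|=\ell+\ell'$ and consider the first $\ell$ ground and $\ell'$ coarse samples.

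Let $L_\sigma(x)$ be their log-likelihood ratio of $P_\sigma$ to $Q_\sigma$. Let $\bar L(x)$ be their log-likelihood ratio when both likelihoods are first averaged over the signs. Below, $\sigma$ denotes the true sign vector and $\sigma'$ a generic one.

**Lemma C.3.** *There is $c_1>0$, depending only on $b$ and $\eta$, with the following property. Put $\Gamma=c_1(1-\alpha)\Delta^2m$. For each fixed $B_0$, and uniformly over $x$ satisfying*

$$|\ell-\alpha n|+|\ell'-(1-\alpha)n|\le B_0na,\tag{17}$$

*we have $\bar L(x)\le L_\sigma(x)-\Gamma$ except with probability $O(n)e^{-\Omega(m)}$. The probability is over $\sigma$ and samples from $P_\sigma$.*

*Proof.* **Step 1: freezing $\theta$.** Let $R(\theta,\sigma')$ be the total log payoff of the bet $(\theta,p_{\sigma'})$ on the samples, minus $|x|\log Z(\theta,\mu')$. By Lemma 5.1(i), $L_{\sigma'}=R(\theta_{\sigma'},\sigma')$.

Given $\sigma$, the derivative $\partial_\theta R(\theta_\sigma,\sigma)$ is a sum of $O(n)$ independent bounded terms. Its mean is linear in $x$. The mean vanishes at $x=(\alpha n,(1-\alpha)n)$, because $\theta_\sigma$ maximizes $F$. By (17) and Hoeffding's inequality, the derivative is $O(na)$ except with probability $2e^{-\Omega(na^2)}=2e^{-\Omega(m)}$.

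Replacing $(\theta_\sigma,\sigma)$ by any $(\theta,\sigma')$ with $|\theta-\theta_0|\le a$ changes each term by $O(a)$. On the same event, Lemma C.2 and the mean value theorem therefore give

$$\max_{\sigma'}|L_{\sigma'}-R(\theta_0,\sigma')|=o(a)\cdot O(na)=o(m).\tag{18}$$

**Step 2: many cells are useful.** Each sign affects only its own cell. Hence

$$R(\theta_0,\sigma')=R_0+\sum_k\sigma'_kX_k,$$

where $R_0$ is a function of the samples and $X_k$ depends only on the samples in cell $k$. For the same reason, the signs are independent under the posterior. Let $\Lambda_k$ be the posterior log-odds of $\sigma_k$.

For this step only, fix $\sigma$ and replace the two sample sizes by independent Poisson variables with means $\ell$ and $\ell'$. The cells become independent, and $X_k$ and $\Lambda_k$ become compound Poisson.

By (9), a ground sample with score $c$ contributes to $X_k$ a term of absolute value $\asymp(1-\alpha)\Delta a|\psi_k(c)|$. A coarse sample contributes a term of absolute value $\asymp\alpha\Delta a|\psi_k(c)|$. By (16) and (17), for large $T$,

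$$\mathrm{Var}\,X_k\asymp\big(\ell(1-\alpha)^2+\ell'\alpha^2\big)\frac{\Delta^2a^2}m\asymp(1-\alpha)\Delta^2.$$

The jumps are $O(a)$, so each standardized cumulant of order at least three tends to zero uniformly. Thus $X_k$ is asymptotically normal, uniformly. A normal variable, whatever its mean, lies within half a standard deviation of zero with probability less than $0.39$. So for large $T$, we have $X_k^2\ge c_2(1-\alpha)\Delta^2$ with probability at least $0.6$.

The mean of $\Lambda_k$ is $\pm\ell$ times the divergence between two laws whose curves differ by $2a\psi_k$. Both its absolute value and $\mathrm{Var}\,\Lambda_k$ are $\lesssim\ell a^2/m\lesssim1$. By Chebyshev's inequality, $|\Lambda_k|\le C_2$ with probability at least $0.9$. Here $c_2\in(0,1]$ and $C_2$ depend only on $b$ and $\eta$.

Call a cell *useful* if both events hold. By Hoeffding's inequality, fewer than $m/4$ cells are useful with probability at most $e^{-m/8}$. A Poisson variable with integer mean $\ell\ge1$ equals $\ell$ with probability at least $1/(e\sqrt\ell)$. So with the original sample sizes, this probability is $O(n)e^{-m/8}$.

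**Step 3: each useful cell loses evidence.** Write $\langle\cdot\rangle$ for the posterior expectation over $\sigma'$. Bayes' rule gives $e^{-\bar L}=\langle e^{-L_{\sigma'}}\rangle$. On the event where (18) holds, $L_\sigma-\bar L=V+o(m)$, where

$$V=\sum_k\big(\sigma_kX_k+\log\langle e^{-\sigma'_kX_k}\rangle\big).$$

Given the samples, $\sigma$ has the posterior law. Therefore

$$\mathbb E[e^{-V/2}\mid\text{samples}]=\prod_k\frac{\langle e^{-\sigma_k'X_k/2}\rangle}{\langle e^{-\sigma'_kX_k}\rangle^{1/2}}.$$

Let $\pi_k$ be the posterior probability that $\sigma_k=1$. The square of the $k$-th factor is

$$1-\frac{\pi_k(1-\pi_k)(e^{X_k/2}-e^{-X_k/2})^2}{\langle e^{-\sigma_k'X_k}\rangle}\le1-\pi_k(1-\pi_k)(1-e^{-|X_k|})^2.$$

On a useful cell, the subtracted term is $\gtrsim(1-\alpha)\Delta^2$. So for a suitable $c_1$, the product is at most $e^{-2\Gamma}$ whenever at least $m/4$ cells are useful. Markov's inequality then gives $\mathbb P(V\le2\Gamma\mid\text{samples})\le e^{-\Gamma}$.

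Outside the exceptional events of the three steps, $L_\sigma-\bar L\ge2\Gamma-o(m)\ge\Gamma$. □

### C.4 From lost evidence to extra pulls

*Proof of Proposition C.1.* Let $W(x)=L_\sigma(x)-\mathbb E[L_\sigma(x)\mid\sigma]$, and put

$$d_\sigma=\mathrm{KL}(P_\sigma,Q_\sigma)-\mathrm{KL}\big((P_\sigma)_C,(Q_\sigma)_C\big).$$

Given any score, the odds of $G=1$ under $Q_\sigma$ are $(v+\theta_\sigma)/v\ge1+\theta_\sigma$ times those under $P_\sigma$. By the chain rule, $d_\sigma$ is bounded away from zero. It is also bounded above. By (3),

$$L_\sigma(x)=Y(x)+(\ell-\alpha|x|)\,d_\sigma,\qquad\text{where }Y(x)=I_\sigma|x|+W(x).\tag{19}$$

Let $x_t$ be the ground and coarse counts of arm $i$ after round $t$. Put $n_\sigma=\log T/I_\sigma=n+O(na)$ and $\bar n=\lceil(1+a)n_\sigma\rceil$. For large $T$ we have $\bar n\le2n<T/2$. Let $\tau$ be the smaller of $T$ and the first round with $|x_t|=\bar n$.

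The measurement type is chosen before the outcome is seen. So given $\sigma$, the process $W(x_t)$ is a martingale, and

$$I_\sigma\,\mathbb E[N_T(i)\mid\sigma]\ge\mathbb E[Y(x_\tau)\mid\sigma].\tag{20}$$

Put $y=(2A+4)\log\log T$. We exclude three events, each of probability $O(n^{-4})$.

1. For some $|x|\le2n$, we have $|W(x)|>\frac a2\log T$. By Hoeffding's inequality and (16), this has probability $O(n^2)e^{-\Omega(m)}$, and $m\ge(\log T)^\kappa$.
2. The conclusion of Lemma C.3 fails for some $x$ satisfying (17), with the constant $B_0$ determined below. A union bound over $O(n^2)$ pairs suffices.
3. We have $N_T(i)<T/2$ and $\min(L_\sigma(x_T),\bar L(x_T))\le\log T-y$.

To bound the third event, note that the likelihood factors from the policy and the other arms do not depend on the law of arm $i$. Hence $L_\sigma(x_T)$ and $\bar L(x_T)$ are log-likelihood ratios for the entire history. In each case, a change of measure and (14) bound the probability by $2KA(\log T)^{2A}e^{-y}=O(n^{-4})$.

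We claim that outside these events, for large $T$,

$$Y(x_\tau)\ge\log T+\Gamma/2.\tag{21}$$

Suppose first that $|x_\tau|=\bar n$. Then $Y(x_\tau)\ge(1+a/2)\log T$. This suffices because $\Gamma=O(a^2\log T)$.

Otherwise $\tau=T$, and $x=x_T$ has $|x|<\bar n$. Since $L_\sigma(x)>\log T-y$, equation (19) gives

$$I_\sigma(n_\sigma-|x|)+(\alpha|x|-\ell)\,d_\sigma\le y+\tfrac a2\log T=O(na).$$

The first term is at least $-O(na)$, because $|x|<\bar n$. The second is at least $-d_\sigma$, by the quota. So both are $O(na)$ in absolute value, and $x$ satisfies (17) for a deterministic constant $B_0$. By the quota and the exclusion of the second and third events,

$$Y(x)\ge L_\sigma(x)-d_\sigma\ge\bar L(x)+\Gamma-d_\sigma\ge\log T-y+\Gamma-d_\sigma.$$

Since $y=o(\Gamma)$, this proves (21).

By Markov's inequality, for all $\sigma$ outside a set of probability $O(n^{-3})$, the three events together have conditional probability at most $1/n$. We always have $|Y(x_\tau)|=O(n)$. For those $\sigma$, (20) and (21) give

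$$I_\sigma\,\mathbb E[N_T(i)\mid\sigma]\ge\log T+\Gamma/2-O(1).$$

Divide by $I_\sigma\asymp\alpha\Delta^2$ and apply (15). For large $T$,

$$\mathbb E[N_T(i)\mid\sigma]\ge\frac{\log T}{I(P_\sigma,\mu_*)}+c_{b,\eta}\frac{1-\alpha}\alpha\,m.$$

The exceptional probability $O(n^{-3})$ is at most $(\log T)^{-2}$ for large $T$. All estimates were uniform in the signs at the other levels, so averaging over those signs completes the proof. □
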